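# Cubic growth is the threshold for spatial localization in energy-conserving stochastic models on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many high-dimensional stochastic models have nonlinear couplings that conserve energy but are not Lipschitz. The covariance localization theorem of Chen, Majda and Tong does not apply to them. This article determines how far that theorem extends for nearest-neighbor models on a ring of $N$ sites, with additive noise, i.i.d. Gaussian initial data, a local energy balance and no mean field term. A drift has degree $p$ if its Jacobian and energy flux grow at most like those of a polynomial of degree $p$. For $p\le3$, covariances decay exponentially with distance, uniformly in $N$ on bounded time intervals. This covers the stochastic Lorenz 96 model. For every $p>3$ we construct a smooth energy-conserving coupling, with five variables per site, for which there is no decay at all, despite linear damping and nondegenerate noise. Given $T$ and $\varepsilon$, and for a suitable initial mean, an observable bounded by one has covariance at least $1-\varepsilon$ in the limit $N\to\infty$, at every fixed distance and every fixed time in $(0,T]$. For $p=6$ the drift can be a polynomial. Consequences for spatial averaging and for banded covariance approximations are derived.

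## 1 Introduction

Stochastic models of spatially extended systems often combine damping, random forcing and a nonlinearity that exchanges energy between neighboring sites. The Lorenz 96 model [12] is the standard example. Uncertainty quantification and data assimilation for such models need the covariance matrix, which has to be estimated from far fewer samples than there are sites. The usual remedy is localization: distant sites are treated as uncorrelated.

Chen, Majda and Tong [5] justified this practice for diffusions on a ring of $N$ sites. For every $\beta>0$, they bound the covariance at distance $d$ and time $t$ by $C_{\beta,t}(e^{-\beta d}+1/N)$, where the second term comes from a mean field interaction. Their theorem requires the coupling between neighbors to have a bounded derivative. Related results assume Lipschitz drifts [7, 10] or weak coupling [6].

The derivative of a nonlinear polynomial coupling is unbounded. In particular, Lorenz 96 has the form studied in [5] but violates its hypothesis, and the analysis in [7] applies to a truncated version. There are two reasons to hope that energy conservation could replace the hypothesis altogether. First, it bounds the mean energy per site uniformly in $N$, so large amplitudes are rare. Second, for Hamiltonian anharmonic chains, the infinite dynamics exists for polynomial potentials of arbitrarily high degree, and in equilibrium perturbations spread at most almost linearly in time [2, 13].

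This paper shows that energy conservation suffices up to cubic growth and no further. The main result is the counterexample. For every growth exponent above three, an explicit autonomous nearest-neighbor model turns independent initial data into almost perfect correlation of an observable, at any fixed distance, in a time that vanishes as $N\to\infty$. The matching positive result adapts the local energy estimates and finite-volume approximations of [2, 8, 11].

The example is driven by pulses that collect the energy in their path and accelerate as they grow. Waclaw and Evans [15] proposed this mechanism for a particle hopping model under the name explosive condensation, and supported it by heuristics and simulation; see also [4]. Its mean field counterpart is instantaneous gelation [3]. A one-dimensional cluster model has recently been shown to explode by reduction to that case [1]. In our model, colliding pulses need not merge, and we have no description of their collisions. The proof avoids them by a Girsanov coupling, of the general kind used in [9], whose control follows a moving boundary. Explosion alone gives no lower bound on a covariance. To obtain one, we let two chains explode in opposite directions and record at each site which arrives first. The recorder uses the quadratic "pump" of Tao [14].

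Section 2 states the results and their two applications. Section 3 presents the construction and the intermediate estimates. Section 4 discusses examples, and Section 5 concludes. The detailed proofs are in the Appendix.

## 2 Problem setup and main results

Consider

$$d\mathbf x_i=\mathbf f(\mathbf x_{i-1},\mathbf x_i,\mathbf x_{i+1})\,dt+\Sigma\,d\mathbf w_i,\qquad i\in\mathbb Z/N\mathbb Z,\quad N\ge3. \tag{2.1}$$

Here $\mathbf x_i\in\mathbb R^q$, the $\mathbf w_i$ are independent standard Wiener processes, and the $\mathbf x_i(0)$ are i.i.d. $\mathcal N(m_0,\Sigma_0\Sigma_0^T)$, independent of the noise. The distance on the ring is $\mathbf d(i,j)$. This is the model of [5], with an autonomous drift and no mean field term.

For real $p\ge1$, we call $\mathbf f\in C^1$ an *energy-balanced drift of degree $p$* if there are a flux $F$ and a constant $C_f$ such that, for all $a,b,c\in\mathbb R^q$,

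$$
\begin{aligned}
\langle b,\mathbf f(a,b,c)\rangle&\le F(a,b)-F(b,c)+C_f(1+\|a\|^2+\|b\|^2+\|c\|^2),\\
|F(a,b)|&\le C_f(1+\|a\|+\|b\|)^{p+1},\\
\|\nabla\mathbf f(a,b,c)\|&\le C_f(1+\|a\|+\|b\|+\|c\|)^{p-1}.
\end{aligned}\tag{2.2}
$$

These classes increase with $p$. The fluxes cancel when summed over the ring. Hence, for every $p$, (2.1) has a unique global solution, and $\mathbb E\|\mathbf x_i(t)\|^2$ is bounded uniformly in $N$.

**Theorem 2.1.** *Let $\mathbf f$ be energy-balanced of degree $p\le3$, and let $T>0$. There are $C,c>0$, independent of $N$, such that for all $t\le T$ and all test functions $g_1,g_2$ with bounded gradients,*

$$|\operatorname{cov}(g_1(\mathbf x_i(t)),g_2(\mathbf x_j(t)))|\le C\|\nabla g_1\|_\infty\|\nabla g_2\|_\infty\,e^{-cd},\qquad d=\mathbf d(i,j).$$

*If $p<3$, then $e^{-cd}$ can be replaced by $e^{-cd\log(1+d)}$.*

Our main result shows that nothing of this decay survives above $p=3$.

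**Theorem 2.2.** *Let $p>3$, $q=5$, $\Sigma=\sqrt2\,\mathbf I$ and $\Sigma_0=\mathbf I$. There are a smooth energy-balanced drift of degree $p$, of the form*

$$\mathbf f(a,b,c)=\mathbf B(a,b,c)-b,\qquad \sum_i\langle\mathbf x_i,\mathbf B(\mathbf x_{i-1},\mathbf x_i,\mathbf x_{i+1})\rangle=0,$$

*and a smooth $g:\mathbb R^5\to[-1,1]$ with bounded gradient, with the following property. For all $T,\varepsilon>0$ there is an initial mean $m_0$ such that $\mathbb E g(\mathbf x_i(t))=0$ and, for every fixed $t\in(0,T]$ and every fixed integer $d\ge0$,*

$$\liminf_{N\to\infty}\operatorname{cov}(g(\mathbf x_0(t)),g(\mathbf x_d(t)))\ge1-\varepsilon, \tag{2.3}$$

$$\liminf_{N\to\infty}\operatorname{cov}(Y(\mathbf x_0(t)),Y(\mathbf x_d(t)))\ge1. \tag{2.4}$$

*Here $Y$ is the difference of two coordinates. For $p=6$, $\mathbf B$ can be taken to be a polynomial.*

Neither the drift nor the initial law of a site depends on $N$. Since $|g|\le1$, the bound (2.3) is within $\varepsilon$ of the largest possible value. It excludes every estimate of the form $\phi(d)+o_N(1)$ with $\phi(d)\to0$. Both applications given in [5] have the same threshold, as we now show.

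### 2.1 Sampling with spatial averaging

Let $\hat g_N=N^{-1}\sum_i g(\mathbf x_i(t))$. By translation invariance,

$$N\operatorname{var}\hat g_N=\sum_{d=0}^{N-1}\operatorname{cov}(g(\mathbf x_0(t)),g(\mathbf x_d(t))).$$

For $p\le3$, Theorem 2.1 therefore gives $\operatorname{var}\hat g_N=O(1/N)$.

For $p>3$, (2.3) shows that averaging over any fixed number of consecutive sites leaves a limiting variance of at least $1-\varepsilon$. The rate for the whole ring can fail too. Take two independent copies $\mathbf x,\mathbf x'$ of the model of Theorem 2.2, with $\varepsilon<1$. Together they form a model of degree $p$ with $q=10$. The observable $G=g(\mathbf x_i)g(\mathbf x_i')$ has bounded gradient, and since $g$ has mean zero,

$$N\operatorname{var}\hat G_N=\sum_{d=0}^{N-1}\operatorname{cov}(g(\mathbf x_0(t)),g(\mathbf x_d(t)))^2\longrightarrow\infty,\qquad 0<t\le T.$$

### 2.2 Localization in data assimilation

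Let $\mathbf C$ be the covariance matrix of $\mathbf x(t)$, and obtain $\mathbf C^L$ by setting the blocks with $\mathbf d(i,j)>L$ to zero. For $p\le3$, Theorem 2.1 and the row-sum bound give $\|\mathbf C-\mathbf C^L\|\le Ce^{-cL}$, uniformly in $N$.

For the model of Theorem 2.2, let $\xi$ be the vector whose blocks equal $\nabla Y$ at $n$ sites spaced $L+1$ apart, and vanish elsewhere. Then $\|\xi\|^2=2n$, and (2.4) gives $\liminf_N\xi^T(\mathbf C-\mathbf C^L)\xi\ge n(n-1)$. As $n$ is arbitrary,

$$\lim_{N\to\infty}\|\mathbf C-\mathbf C^L\|=\infty\qquad\text{for every fixed }L\text{ and }t\in(0,T].$$

### 2.3 Preliminaries

Vector norms are Euclidean and matrix norms are operator norms. The constants $C,c>0$ may change from line to line and never depend on $N$. We often use the following inequality for a continuous local martingale starting at zero:

$$\mathbb P\big(|\mathcal M_s|\ge x\text{ and }\langle\mathcal M\rangle_s\le y\text{ for some }s\big)\le2e^{-x^2/(2y)}. \tag{2.5}$$

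## 3 Analysis of covariance matrices

### 3.1 Energy propagation up to cubic growth

A site with energy $E$ can pass it on at a rate of order $E^{(p-1)/2}$. For $p\le3$ this is at most linear in $E$, so energy cannot be gathered from arbitrarily far away in bounded time. The next lemma makes this precise.

**Lemma 3.1.** *Under the assumptions of Theorem 2.1, on a ring of any size $n\ge3$,*

$$\mathbb P\Big(\max_j\sup_{s\le T}\big(1+\|\mathbf x_j(s)\|^2\big)\ge R\Big)\le Cne^{-cR},\qquad R>0.$$

Theorem 2.1 follows by comparing the solution at a site with solutions on smaller rings around it.

### 3.2 An explosive chain

It suffices to prove Theorem 2.2 for $3<p\le5$, together with the polynomial case. Set

$$\delta=\frac{p-3}2\in(0,1],\qquad\gamma=1+\delta,\qquad\Lambda=10\cdot2^{1/\delta},\qquad\psi(a,b)=(1+a+\Lambda b)^\delta.$$

With $e_i=u_i^2$, consider the scalar chain

$$du_i=(r_i-1)u_i\,dt+\sqrt2\,dB_i,\qquad r_i=e_{i-1}\psi(e_{i-1},e_i)-e_{i+1}\psi(e_i,e_{i+1}), \tag{3.1}$$

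where the $B_i$ are independent Wiener processes and the $u_i(0)$ are i.i.d. $\mathcal N(0,1)$. Its energy balance is

$$de_i=(J_{i-1}-J_i+2-2e_i)\,dt+2\sqrt2\,u_i\,dB_i,\qquad J_i=2e_ie_{i+1}\psi(e_i,e_{i+1})\ge0. \tag{3.2}$$

Thus energy flows to the right. Summing over the ring and using translation invariance gives $\mathbb Ee_i(t)=1$.

The intuition is as follows. Since $\Lambda$ is large, a pulse drains its tail faster than it fills the next site, and so it keeps the energy it meets. After $j$ steps it carries energy about $j$, and its next step takes time about $j^{-\gamma}\log j$. These times are summable exactly when $p>3$.

**Proposition 3.2.** *For all $t>0$ and $R\ge1$,*

$$\lim_{N\to\infty}\mathbb P\big(|u_0(s)|<R\text{ and }|u_1(s)|<R\text{ for all }s\le t\big)=0.$$

We also need the order in which sites become large. Define the *exposure* $A_i(t)=\int_0^t(1+e_i(s))^\gamma ds$. For $M\ge1$, let $\alpha_i$ and $\beta_i$ be the times at which $A_i$ equals $1/M$ and $M$.

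**Lemma 3.3.** *For every fixed $M$, as $N\to\infty$, we have $\beta_i\to0$ in probability and $\mathbb P(\beta_i<\alpha_{i+1})\to1$.*

### 3.3 A race between two chains

Let $u^+$ solve (3.1), and let $u^-$ be an independent copy reflected by $i\mapsto-i$. Their exposures and times carry the superscripts $\pm$. Define the winner at site $i$ by

$$\zeta_i=\begin{cases}+1&\text{if }\beta_i^+<\alpha_i^-,\\-1&\text{if }\beta_i^-<\alpha_i^+,\\0&\text{otherwise.}\end{cases}$$

**Corollary 3.4.** *For fixed $M$ and $d$, $\ \mathbb P(\zeta_0=\zeta_1=\dots=\zeta_d\ne0)\to1$ as $N\to\infty$.*

*Proof.* By Lemma 3.3, with probability tending to one, $\beta_i^+<\alpha_{i+1}^+$ and $\beta_{i+1}^-<\alpha_i^-$. If also $\zeta_i\ne1$, then

$$\beta_{i+1}^-<\alpha_i^-\le\beta_i^+<\alpha_{i+1}^+.$$

So, up to events of vanishing probability,

$$\{\zeta_i\ne1\}\subset\{\zeta_{i+1}=-1\}\subset\{\zeta_{i+1}\ne1\}.$$

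The first and last events have equal probability. Hence all three coincide asymptotically, for every $i$, which proves the claim. ∎

### 3.4 Recording the winner

Each site carries three more variables $\mathbf y_i=(y_i^0,y_i^+,y_i^-)$, driven by their own independent Wiener processes:

$$
\begin{aligned}
dy_i^\pm&=\big(\lambda_i^\pm(y_i^0)^2-y_i^\pm\big)dt+\sqrt2\,dw_i^\pm,\\
dy_i^0&=-\big(\lambda_i^+y_i^++\lambda_i^-y_i^-+1\big)y_i^0\,dt+\sqrt2\,dw_i^0,
\end{aligned}
\qquad \lambda_i^\pm=\big(1+(u_i^\pm)^2\big)^\gamma\chi(\mathbf y_i). \tag{3.3}
$$

The nonlinear terms preserve $\|\mathbf y_i\|^2$ and do not act back on the chains.

The model of Theorem 2.2 is $\mathbf x_i=(u_i^+,u_i^-,\mathbf y_i)$, with $m_0=(0,0,a,a,a)$. With $\chi(\mathbf y)=(1+\|\mathbf y\|^2)^{-1/2}$, it satisfies (2.2) with degree $2\gamma+1=p$. The flux $F$ is half the rightward flux of $u^+$ minus half the leftward flux of $u^-$. With $\delta=1$ and $\chi\equiv1$, the drift is a polynomial and satisfies (2.2) with degree six. Everything below holds for both choices of $\chi$.

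Put $Y=y^+-y^-$ and $g=\varphi(Y)$, where $\varphi$ is smooth, odd, nondecreasing and equal to one on $[1,\infty)$.

**Lemma 3.5.** *Let $T,\varepsilon>0$. For every sufficiently large $a$ there is an $M$, independent of $N$, such that for each site $i$ the following holds with probability at least $1-\varepsilon$. If $\zeta_i=\pm1$ and $\beta_i^\pm\le t\le T$, then $\pm Y(\mathbf x_i(t))\ge ae^{-t}/5$.*

Theorem 2.2 follows by combining Corollary 3.4 with Lemmas 3.3 and 3.5.

## 4 Test examples

### 4.1 The Lorenz 96 model

Consider

$$dx_j=\big((x_{j+1}-x_{j-2})x_{j-1}-x_j+F_0\big)dt+\sigma\,dw_j$$

with an even number of variables, and group them as $\mathbf x_i=(x_{2i-1},x_{2i})$. The quadratic terms contribute

$$x_{2i-1}x_{2i}x_{2i+1}-x_{2i-3}x_{2i-2}x_{2i-1}$$

to $\langle\mathbf x_i,\mathbf f\rangle$. Thus (2.2) holds with $p=2$ and $F(a,b)=-a_1a_2b_1$. For i.i.d. Gaussian initial data, Theorem 2.1 gives the bound $C_{\beta,T}e^{-\beta d}$ for every $\beta>0$. This is the conclusion of [5], obtained without truncating the model.

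### 4.2 Two quintic chains

For $\delta=1$ and general $\Lambda$, the nonlinearity in (3.1) is

$$u_i\big[u_{i-1}^2(1+u_{i-1}^2+\Lambda u_i^2)-u_{i+1}^2(1+u_i^2+\Lambda u_{i+1}^2)\big].$$

Its divergence is $(\Lambda-1)\sum_i(3e_ie_{i+1}-e_i^2)$. For $\Lambda=1$ it preserves both volume and energy. The standard Gaussian law is then invariant, and the sites are independent at every time. For $\Lambda=20$, Proposition 3.2 applies. So high degree permits the explosion but does not force it.

## 5 Conclusions

For nearest-neighbor models on a ring, the Lipschitz hypothesis of [5] can be replaced by a local energy balance of degree $p$ if and only if $p\le3$. Above this threshold, damping, nondegenerate noise and exact conservation by the nonlinearity do not ensure any covariance decay that is uniform in $N$.

The counterexample takes $N\to\infty$ at fixed distance and gives no rate in $N$. It rules out the $1/N$ variance bound for spatial averaging, but it does not show that the average over the whole ring is inconsistent. Whether (2.3) can occur for polynomial drifts of degree four or five is also left open.

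## Appendix A. Proofs

### A.1 Local energy estimate

*Proof of Lemma 3.1.* Put $E_j=1+\|\mathbf x_j\|^2$ and $m(s)=Re^{\lambda s}$, where $\lambda\ge1$ is chosen below. Let $\tau$ be the first time that $\max_jE_j(s)\ge m(s)$. Fix a site $k$ and a positive multiple $t\le T+1$ of $1/\lambda$. For $s\le t$ define

$$\theta_j(s)=\Big[1+\exp\Big(\mathbf d(j,k)-C_1\int_s^tm(r)\,dr\Big)\Big]^{-1},\qquad W=\sum_j\theta_jE_j.$$

Both $\theta_j$ and $\theta_j(1-\theta_j)$ change by at most a factor $e$ between neighbors, and $|\theta_{j+1}-\theta_j|\le e\,\theta_j(1-\theta_j)$.

Since $p\le3$, before $\tau$ we have $|F(\mathbf x_j,\mathbf x_{j+1})|\le Cm(s)(E_j+E_{j+1})$. After summation by parts, the fluxes contribute at most $Cm\sum_j\theta_j(1-\theta_j)E_j$ to the drift of $W$. For large $C_1$ this is cancelled by

$$\sum_j\dot\theta_jE_j=-C_1m\sum_j\theta_j(1-\theta_j)E_j.$$

Hence, up to $t\wedge\tau$, the drift and the quadratic variation rate of $W$ are both at most $C_2W$. Here $C_1$ and $C_2$ do not depend on $\lambda$, $R$ or $n$. By Itô's formula, $\exp(\nu e^{-2C_2s}W(s))$ is a supermartingale up to $t\wedge\tau$ for $0<\nu\le1$.

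Choose $\nu$ with $\mathbb Ee^{\nu E_j(0)}<\infty$. Independence and Jensen's inequality give

$$\log\mathbb Ee^{\nu W(0)}\le C\sum_j\theta_j(0)\le C+Cm(t)/\lambda.$$

If $\tau\in[t-1/\lambda,t]$ and $E_k(\tau)\ge m(\tau)$, then $W(\tau)\ge m(t)/(2e)$. This event therefore has probability at most

$$\exp\Big(C+\frac{Cm(t)}\lambda-\frac{\nu e^{-2C_2(T+1)}m(t)}{2e}\Big),$$

which is at most $Ce^{-cR}$ once $\lambda$ is large. Sum over $k$ and $t$, and replace $R$ by $Re^{-\lambda T}$. ∎

### A.2 Approximation by smaller rings

*Proof of Theorem 2.1.* For $3\le n\le N$, close the arc

$$\{i-\lfloor(n-1)/2\rfloor,\dots,i+\lceil(n-1)/2\rceil\}$$

into a ring. Let $\mathbf x^{(n)}$ solve (2.1) on it with the original initial values and noises, so that $\mathbf x^{(N)}=\mathbf x$.

Put $k=\lfloor(n-1)/2\rfloor$. Let $D_l(s)$ be the largest value of $\|\mathbf x_j^{(n)}(s)-\mathbf x_j^{(n+1)}(s)\|$ over $|j-i|\le l$. Suppose both solutions satisfy $1+\|\mathbf x_j\|^2<R$ at all sites on $[0,T]$. Then $D_k\le2\sqrt R$, and for $l<k$,

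$$D_l(s)\le CR^{(p-1)/2}\int_0^sD_{l+1}(r)\,dr.$$

Iterating gives $D_0(t)\le2\sqrt R\,(CR^{(p-1)/2}T)^k/k!$.

By Lemma 3.1, the complementary event has probability at most $Cne^{-cR}$, and $\mathbb ED_0(t)^4\le Cn$. For $p=3$, take $R=c'n$ with $c'$ small. For $p<3$, take $R=n\log n$. With the Cauchy–Schwarz inequality we obtain

$$\|\mathbf x_i^{(n)}(t)-\mathbf x_i^{(n+1)}(t)\|_{L^2}\le C\phi(n),$$

where $\phi(n)=e^{-cn}$ or $e^{-cn\log n}$, respectively. Summing over $n\ge d$ gives $\|\mathbf x_i(t)-\mathbf x_i^{(d)}(t)\|_{L^2}\le C\phi(d)$.

If $\mathbf d(i,j)=d\ge3$, the arcs of $d$ sites around $i$ and $j$ are disjoint, so the two approximations are independent. The covariance bound follows from Cauchy–Schwarz and the uniform second moment bound. The latter also covers $d<3$. ∎

### A.3 A calm environment

Sections A.3–A.6 prove Proposition 3.2. Fix $t$ and $R$. Call an index $i$ *calm* if $|u_{i-1}|<R$ and $|u_i|<R$ on $[0,t]$. Suppose, for a contradiction, that an index is calm with probability at least $4c_0>0$ along a sequence $N\to\infty$.

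In these sections $C$ and $c$ depend only on $\delta$, while $C_R$ may also depend on $R$ and $t$. We choose parameters in the order

$$\rho,\quad\kappa,\quad\eta,\quad K,\quad m,\quad N.$$

The first three are sufficiently small and the last three are sufficiently large integers, each in terms of its predecessors. The symbol $o(1)$ denotes a bound tending to zero as $K\to\infty$, uniformly in $m$, $N$ and all indices $j\ge K$. We write $o(j)=j\,o(1)$.

**Lemma A.1.** *There is $\rho>0$ with the following property. For every $\eta\in(0,1/10)$, every large $K$ and every $m\ge K$, there is $N\ge20m$ such that, with probability at least $2c_0$:*

- **(E1)** *The index $K-1$ is calm.*
- **(E2)** *For all integers $K\le n\le6m$, the interval $(n,n+\eta n]$ contains at least $\rho\eta n$ calm indices.*
- **(E3)** *For the same $n$ and all $s\le t$, $\ \big|\sum_{i=K-1}^ne_i(s)-(n-K)\big|\le2\eta n$.*

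*Proof.* Extend the indicators of calmness periodically to $\mathbb Z$. Along a subsequence they converge in law to a stationary sequence $(\xi_i)$ with $\mathbb P(\xi_0=1)\ge4c_0$. By Birkhoff's theorem, $n^{-1}\sum_{i=1}^n\xi_i$ converges to the conditional mean $\bar\xi$ of $\xi_0$ given the invariant events. This limit is almost surely positive on $\{\xi_0=1\}$. Choose $\rho$ with $\mathbb P(\xi_0=1,\ \bar\xi>2\rho)>3c_0$.

Almost surely,

$$\frac1n\max_{l\le2n}\Big|\sum_{i=1}^l\xi_i-l\bar\xi\Big|\to0.$$

Move the origin to $K-1$. For large $K$, the limit sequence then satisfies (E1), and (E2) for all $n\ge K$, with probability greater than $3c_0$. For fixed $m$ only finitely many indicators are involved, so the same bound holds for large $N$ in the subsequence.

For (E3), consider the orthogonal martingales

$$X_i(s)=e_i(0)-1+2\sqrt2\int_0^se^{2r}u_i\,dB_i.$$

They satisfy $\mathbb EX_i(t)^2\le C_R$, and (3.2) gives

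$$\sum_{i=K-1}^n(e_i(s)-1)=e^{-2s}\sum_{i=K-1}^nX_i(s)+\int_0^se^{-2(s-r)}(J_{K-2}-J_n)\,dr. \tag{A.1}$$

For $n\le\min(2^l,6m)$, split $[K-1,n]$ into $O(l)$ dyadic intervals. The Cauchy–Schwarz and Doob inequalities give

$$\mathbb E\max_n\sup_{s\le t}\Big|\sum_{i=K-1}^nX_i(s)\Big|^2\le C_Rl^22^l.$$

Apply Chebyshev's inequality and sum over $2^l\ge K$. With probability $1-o(1)$, the martingale sum in (A.1) is at most $n^{3/4}$ in absolute value for all $K\le n\le6m$ and $s\le t$.

On (E1) we have $J_{K-2}\le C_R$. Since $J_n\ge0$, the upper bound in (E3) follows. The lower bound is trivial if $n-K\le2\eta n$. Otherwise (E2) provides a calm index $i\in(\lfloor n/(1+\eta)\rfloor,n]$. Then $J_{i-1}\le C_R$, and (A.1) at $i-1$ gives the lower bound $n-K-\eta n-n^{3/4}-C_R$. This suffices for large $K$. ∎

### A.4 A seeded copy of the chain

We construct an adapted process $\tilde u$ containing an extra pulse. Quantities evaluated at $\tilde u$ carry a tilde. Initially $\tilde u_K(0)=u_K(0)+\sqrt K$, and all other sites agree with $u$.

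The construction uses two nondecreasing integers, the *stage* $j$ and the *cut* $k$. The sites $K-1\le i<k$ are *active*: there $\tilde u_i$ follows (3.1) with the same noise $B_i$. At all other sites we keep $\tilde u_i=u_i$.

Stage $K$ begins at $\sigma_K=0$. Stage $j$ ends, and stage $j+1$ begins, at the first time $\sigma_{j+1}\ge\sigma_j$ when $\tilde e_{j+1}\ge\tilde e_j$. The cut starts at $K+3$. It is raised by one, repeatedly if necessary, whenever one of the following fails:

$$\text{(a) }k\ge j+4,\qquad\text{(b) }|u_{k-1}|,|u_k|<R,\qquad\text{(c) }\tilde e_{k-1}<k^{\delta/5}.$$

A site becomes active with its current value, so $\tilde u$ is continuous.

During stage $j$, define the active energy and its parts behind and ahead of the pulse:

$$S=\sum_{i=K-1}^{k-1}\tilde e_i,\qquad S^-=\sum_{i=K-1}^{j-2}\tilde e_i,\qquad S^+=\sum_{i=j+2}^{k-1}\tilde e_i.$$

Let $\tau_j=512j^{-\gamma}\log j$ and $s_K=\sum_{j\ge K}\tau_j=o(1)$. We stop at the first time $\bar\sigma$ when either stage $K-1+2m$ begins or one of the following fails:

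$$s-\sigma_j<\tau_j,\qquad k<2j,\qquad|u_{K-2}|,\ |u_{K-1}|,\ |\tilde u_{K-1}|<2R, \tag{A.2}$$

$$|S-j|<\kappa j,\qquad S^-+S^+<\kappa j,\qquad\tilde e_j>j/5. \tag{A.3}$$

These conditions are also tested after each change of $j$ or $k$. Note that $\bar\sigma\le s_K<t$. After $\bar\sigma$, all sites of $\tilde u$ follow (3.1).

**Lemma A.2.** *For every measurable set $D$ of paths, $\mathbb P(\tilde u\in D)^2\le e^{K+1}\,\mathbb P(u\in D)$.*

*Proof.* The process $\tilde u$ solves (3.1) on the whole ring with an additional drift $h$. This drift equals $(r_i-\tilde r_i)u_i$ at $i=K-2$ and $i=k$ before $\bar\sigma$, and vanishes otherwise. By (A.2), (b) and (c), we have $\|h\|\le C_Rj^{2\delta/5}$ in stage $j$. Hence

$$\int_0^\infty\|h\|^2ds\le C_R\sum_{j\ge K}j^{4\delta/5}\tau_j\le1.$$

Define a probability measure $\mathbb Q$ by the density

$$Z=\exp\Big(-\sqrt K\,u_K(0)-\frac K2-\frac1{\sqrt2}\int\langle h,dB\rangle-\frac14\int\|h\|^2ds\Big).$$

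By Girsanov's theorem and uniqueness for (3.1), the law of $\tilde u$ under $\mathbb Q$ is the law of $u$ under $\mathbb P$. Moreover $\mathbb EZ^{-1}\le e^{K+1}$. The claim follows from Cauchy–Schwarz. ∎

The factor $e^{K+1}$ does not depend on the distance $m$.

### A.5 One step of the pulse

The estimates in this section concern stage $j$, up to time $\bar\sigma$. Write $z=\tilde e_{j+1}/j\le2$. Since $(2\Lambda)^\delta\le40$, we have $\psi\le40j^\delta$ on every bond touching an active site. Using (A.3) and $(\Lambda/5)^\delta=2^{1+\delta}$, we obtain for small $\kappa$

$$\frac{j^\gamma}{30}\le\tilde r_{j+1}\le\tilde e_j\Big(\frac{3j}2\Big)^\delta(1+\Lambda z),\qquad\tilde r_{j-1}\le40\kappa j^\gamma-2\tilde e_j(2j)^\delta. \tag{A.4}$$

**Duration of a stage.** Put $\theta=j^\gamma/128$ and $U(x)=(1+\theta x^2)^{-1/2}$. Since $\tilde r_{j+1}-1\ge4\theta$,

$$(\tilde r_{j+1}-1)xU'+U''\le-U^3(4\theta^2x^2+\theta-3\theta^2x^2)=-\theta U.$$

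So $e^{\theta(s-\sigma_j)}U(\tilde u_{j+1})$ is a supermartingale during the stage. As $j^{-3/2}\le U\le1$ there, the stage reaches length $\tau_j$ with probability at most $j^{3/2}e^{-\theta\tau_j}=j^{-5/2}$.

**Five monitored quantities.** Let $\mu=1500$ and $\omega=e^{-\mu z}$, so that $\omega\ge\omega_0:=e^{-2\mu}$. We monitor $S^-$, $\ S^-+\tilde e_{j-1}$, and

$$\Delta=S-\sum_{i=K-1}^{k-1}e_i,\qquad W=\sum_{i=K-1}^{j+2}\tilde e_i-\omega\tilde e_{j+2},\qquad V=\tilde e_{j-1}\Big(\frac z{1+\Lambda z}\Big)^2.$$

None of the five jumps when the cut moves. On (E3), each has damping and Itô correction terms bounded by $Cj$, and quadratic variation rate at most $Cj$. For the sums, this holds because they have $O(j)$ terms and $O(j)$ total energy. For $V$ and $\omega\tilde e_{j+2}$, it holds because their first derivatives in $\tilde u$ are $O(\sqrt j)$ and their second derivatives are $O(1)$.

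Note that $j\tau_j=512j^{-\delta}\log j$. By (2.5), the probability that one of the five martingale parts reaches $j^{-\delta/4}$ in absolute value during stage $j$, while its quadratic variation is at most $Cj\tau_j$, is at most $10\exp(-cj^{\delta/2}/\log j)$.

We also use

$$d\log(1+\tilde e_i)\le\big(2\tilde e_{i-1}\psi(\tilde e_{i-1},\tilde e_i)+2\big)ds+d\mathcal M_i,\qquad\mathcal M_i=\int_0^{\,\cdot}\frac{2\sqrt2\,\tilde u_i}{1+\tilde e_i}\,dB_i, \tag{A.5}$$

which is valid while $i$ is active. Here $\langle\mathcal M_i\rangle_s\le2s$.

Summing the probabilities above over $j\ge K$, and applying (2.5) to the $\mathcal M_i$, we find an event $\mathcal G$ of probability at least $c_0$ on which:

- (E1)–(E3) hold, and $|u_K(0)|\le K^{1/4}$;
- no stage $j$ reaches length $\tau_j$;
- the five martingale parts stay below $j^{-\delta/4}$ in absolute value in each stage $j$;
- on $[0,s_K]$, $|\mathcal M_{K-1}|\le1/4$ and $|\mathcal M_i|\le\sqrt{\log i}$ for $K\le i\le6m$.

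Put

$$W_j=\sum_{i=K-1}^{j+1}\tilde e_i(\sigma_j),\qquad b_j=\tilde e_{j+1}(\sigma_j).$$

**Lemma A.3.** *On $\mathcal G$, during stage $j$ and up to $\bar\sigma$, the quantity $\Delta$ changes by $o(1)$, and $S^-$ and $S^-+\tilde e_{j-1}$ increase by at most $o(1)$. Moreover,*

$$\omega_0S^+\le S-W_j+o(1). \tag{A.6}$$

*If the stage is completed, then*

$$W_{j+1}\ge W_j+\omega_0b_{j+1}-o(1),\qquad\tilde e_{j-1}(\sigma_{j+1})\le Cb_j^2/j+o(1). \tag{A.7}$$

*Proof.* On $\mathcal G$, damping and noise change each monitored quantity by $o(1)$ during the stage. It remains to examine the nonlinear terms.

For $\Delta$ these are the fluxes $J_{K-2}$, $\tilde J_{K-2}$, $J_{k-1}$ and $\tilde J_{k-1}$. Each is at most $C_Rj^{2\delta/5}$, so its integral over the stage is $o(1)$. For $S^-$ and $S^-+\tilde e_{j-1}$, the only incoming flux is $\tilde J_{K-2}$.

For $W$ the nonlinear drift is

$$\tilde J_{K-2}-\omega\tilde J_{j+1}-(1-\omega)\tilde J_{j+2}+2\mu\omega z\,\tilde r_{j+1}\tilde e_{j+2}.$$

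We have $\tilde J_{j+1}\le80j^\gamma z\tilde e_{j+2}$, $\ \tilde J_{j+2}\le80\kappa j^\gamma\tilde e_{j+2}$ and $1-\omega\le\mu z$. By (A.4), the drift is at least

$$j^\gamma z\tilde e_{j+2}(20\omega-80\mu\kappa),$$

which is nonnegative for small $\kappa$. Thus $W\ge W_j-o(1)$. Since $S-W\ge\omega_0S^+$, this gives (A.6). At the end of the stage, $W_{j+1}=W+\omega b_{j+1}$, which gives the first part of (A.7).

For $V$ the nonlinear drift is

$$2V\Big(\tilde r_{j-1}+\frac{2\tilde r_{j+1}}{1+\Lambda z}\Big)\le2Vj^\gamma\Big(40\kappa-\frac25\big(2^\delta-(3/2)^\delta\big)\Big),$$

which is nonpositive for small $\kappa$. At the start of the stage $V\le2b_j^2/j$, and at its end $z\ge1/5$. This gives the second part of (A.7). ∎

### A.6 The pulse does not stop

**Lemma A.4.** *On $\mathcal G$, stage $K-1+2m$ begins at $\bar\sigma$. Throughout $[0,\bar\sigma]$, conditions (A.2) and (A.3) hold and $k\le(1+\eta)j$.*

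*Proof.* We establish strictly better bounds than (A.2) and (A.3), up to and including $\bar\sigma$.

*Step 1: total energy.* Initially $\Delta=K+2\sqrt K\,u_K(0)$. By Lemma A.3, $\Delta=K+o(j)$ in stage $j$. With (E3), this gives

$$|S-k|\le3\eta k. \tag{A.8}$$

*Step 2: position of the cut.* Call stage $n$ a *reset* if it begins with $k=n+3$, before the cut is raised. The first stage is a reset. We always have $k\ge j+3$, and rule (a) acts only at resets. If $n$ is the latest reset, we claim that

$$n\le j<k\le(1+\eta)n. \tag{A.9}$$

Suppose the cut exceeds $(1+\eta)n$ before the next reset. When this first happens, $j\le(1+\eta)n$, so the time elapsed since $\sigma_n$ is at most $(\eta n+1)\tau_n$. By (E2), the cut has passed at least $\rho\eta n-3$ calm indices $i\ge n+4$. It can leave such an index only by rule (c).

While $k=i$, therefore, $\tilde e_{i-1}$ rises from below $R^2$ to at least $n^{\delta/5}$. During this time $\tilde e_{i-2}\le S^+\le\kappa j$, so the drift bound in (A.5) for site $i-1$ is at most $C\kappa n^\gamma$. The martingale contributes $O(\sqrt{\log n})$. Hence the cut stays at $i$ for a time at least $c\kappa^{-1}n^{-\gamma}\log n$.

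These time intervals are disjoint, so

$$\rho\eta n-3\le C\kappa(\eta n+1).$$

This is false when $\kappa$ is small relative to $\rho$ and $K$ is large. Thus (A.9) holds. With (A.8), it gives $|S-j|\le C\eta j$.

*Step 3: energy ahead.* At a reset $n>K$, before the cut is raised, $W_n=S-\tilde e_{n+2}$, and $\tilde e_{n+2}\le(n+3)^{\delta/5}$ by (c). So (A.8) gives $W_n\ge(1-4\eta)n$. The same bound holds for $n=K$ because of the seed.

By (A.7), $W_j\ge(1-5\eta)n$ until the next reset. By (A.8) and (A.9), $S\le(1+5\eta)n$. Now (A.6) gives $S^+\le C\eta j$. In particular $b_j\le C\eta j$ for every stage reached. For $j=K$ this last bound follows from (E3).

*Step 4: energy behind.* Summing the first inequality in (A.7) gives $\sum_{i=K}^jb_i\le Cj$. At the end of stage $i$, the term $\tilde e_{i-1}$ joins $S^-$. By (A.7) and Step 3, this term is at most $C\eta b_i+o(1)$. Together with Lemma A.3, this gives $S^-\le C\eta j$.

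*Step 5: height of the pulse.* At $\sigma_j$ we have $\tilde e_{j-1}\le\tilde e_j$, and so $\tilde e_{j-1}\le S/2$. By Lemma A.3, $S^-+\tilde e_{j-1}\le(\tfrac12+C\eta)j$ throughout the stage. Hence

$$\tilde e_j+\tilde e_{j+1}=S-S^+-(S^-+\tilde e_{j-1})\ge(\tfrac12-C\eta)j.$$

By the definition of a stage, $\tilde e_{j+1}\le\max(\tilde e_j,b_j)$. It follows that $\tilde e_j\ge(\tfrac14-C\eta)j$.

*Step 6: the left end.* By (E1), $|u_{K-2}|,|u_{K-1}|<R$. By (A.5), $\log(1+\tilde e_{K-1})$ exceeds its initial value by at most $C_Rs_K+1/4<\log2$. Thus $\tilde e_{K-1}\le3R^2$.

Choose $\eta$ small relative to $\kappa$. Then no condition in (A.2) or (A.3) fails at $\bar\sigma$, so $\bar\sigma$ is the beginning of stage $K-1+2m$. ∎

*Proof of Proposition 3.2.* For a path of the chain, let $H_i$ be the first time that $|u_i|\ge2R$, and put $H_i^{(l)}=\max_{1\le n\le l}H_{i+n}$. Define

$$D_i=\{H_i^{(m)}<H_i^{(2m)}<H_i\}.$$

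If $i<i'\le i+m$, then $D_i$ and $D_{i'}$ are disjoint. Indeed, on $D_{i'}$ we have $H_{i'}^{(2m)}<H_{i'}\le H_i^{(m)}$, and therefore

$$H_i^{(2m)}\le\max\big(H_i^{(m)},H_{i'}^{(2m)}\big)=H_i^{(m)}.$$

By translation invariance, $\mathbb P(u\in D_i)\le1/m$.

On the other hand, $\tilde u\in D_{K-1}$ on $\mathcal G$. To see this, put $j=K-1+m$ and use Lemma A.4. Each site $i\in[K,j+m]$ has reached level $2R$ by time $\sigma_i$, since $\tilde e_i(\sigma_i)>i/5$. At time $\sigma_j$ the cut is at most $(1+\eta)j$. By (E2) there is a calm index in $((1+\eta)j,\,j+m]$. That site has not yet been active, so it has not reached $2R$. Finally, site $K-1$ stays below $2R$ until $\bar\sigma$. Altogether, for the path $\tilde u$,

$$H_{K-1}^{(m)}\le\sigma_j<H_{K-1}^{(2m)}\le\bar\sigma<H_{K-1}.$$

Lemma A.2 now gives $c_0^2\le e^{K+1}/m$. Since $K$ was fixed before $m$, this is a contradiction for large $m$. ∎

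### A.7 Order of arrival

*Proof of Lemma 3.3.* Fix $\varepsilon>0$. We first find $R$ and $t_0$, independent of $N$, such that with probability at least $1-\varepsilon$,

$$|u_{i+1}(s)|<R\ \text{ and }\ A_{i+1}(s)<1/M\qquad\text{for all }s\le t_0\wedge\beta_i. \tag{A.10}$$

Choose $R_0$ with $\mathbb P(|u_{i+1}(0)|>R_0)\le\varepsilon/2$, and define $R$ by

$$\log(1+R^2)=\log(1+R_0^2)+2M+3.$$

While $|u_{i+1}|\le R$, subadditivity of $x^\delta$ gives

$$e_i\psi(e_i,e_{i+1})\le(1+e_i)^\gamma+(\Lambda R^2)^\delta e_i.$$

By Hölder's inequality, $\int_0^{t_0\wedge\beta_i}e_i\,ds\le M^{1/\gamma}t_0^{\delta/\gamma}$.

Apply (A.5) to $u_{i+1}$ in place of $\tilde u_i$. For small $t_0$, the drift adds at most $2M+1$ to $\log(1+e_{i+1})$, and the martingale adds at most $1$ with probability at least $1-\varepsilon/2$. Then $|u_{i+1}|$ does not reach $R$ by time $t_0\wedge\beta_i$. Requiring also $t_0(1+R^2)^\gamma<1/M$ proves (A.10).

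Let $0<t\le t_0$. Suppose $\beta_i>t$ and (A.10) holds for both $i$ and $i+1$. Then $|u_{i+1}|<R$ on $[0,t]$ and $\beta_{i+1}>t$. Consequently $|u_{i+2}|<R$ on $[0,t]$ as well. Proposition 3.2 gives

$$\limsup_{N\to\infty}\mathbb P(\beta_i>t)\le2\varepsilon.$$

By monotonicity this holds for all $t>0$. As $\varepsilon$ is arbitrary, $\beta_i\to0$ in probability. Finally, (A.10) and $\beta_i\le t_0$ together imply $\beta_i<\alpha_{i+1}$. ∎

### A.8 Summarizing argument

*Proof of Lemma 3.5.* Omit the index $i$, and put $\bar{\mathbf y}(s)=e^s\mathbf y(s)/a$. The nonlinear terms cancel in the equation for $\|\mathbf y\|^2$. So $\|\mathbf y\|$ has the law of the norm of a three-dimensional Ornstein–Uhlenbeck process, independently of $N$. Define the nondecreasing processes

$$I^\pm(s)=\int_0^sae^{-r}\chi(\mathbf y)\,(\bar y^0)^2\,dA^\pm(r).$$

By (3.3), $\bar y^\pm-1-I^\pm$ is $1/a$ times a Gaussian process whose law does not depend on $a$ or $N$. For large $a$, with probability at least $1-\varepsilon$, we therefore have on $[0,T]$

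$$1.72\le\|\bar{\mathbf y}\|\le1.74,\qquad|\bar y^\pm-1-I^\pm|\le0.005.$$

On this event $c_1\le ae^{-r}\chi(\mathbf y)\le c_2$, where $c_1,c_2>0$ depend only on $a$ and $T$. Take $M=\max(1,\,800c_2,\,10/c_1)$.

Suppose $\zeta=1$ and $\beta^+\le T$. On $[0,\beta^+]$ we have $A^-\le1/M$, so $I^-\le0.005$ and $|\bar y^-|\le1.01$. Also $\bar y^+>0$. If $\bar y^+<1.35$ on this whole interval, then

$$(\bar y^0)^2\ge1.72^2-1.35^2-1.01^2>0.1$$

there. This forces $I^+(\beta^+)\ge0.1c_1M\ge1$, a contradiction.

So $\bar y^+$ reaches $1.35$ by time $\beta^+$. Since $I^+$ is nondecreasing, $\bar y^+\ge1.34$ on $[\beta^+,T]$. The norm bound then gives $\bar y^-\le(1.74^2-1.34^2)^{1/2}<1.12$. Hence $\bar y^+-\bar y^->1/5$. The case $\zeta=-1$ is symmetric. ∎

*Proof of Theorem 2.2.* The law of the system is invariant under reflecting the ring and exchanging the superscripts $\pm$. Hence $Y_i:=Y(\mathbf x_i(t))$ is symmetric, and both $Y_i$ and $g(\mathbf x_i(t))$ have mean zero.

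Let $\varepsilon'=\min(\varepsilon/6,10^{-6})$. Choose $a\ge10e^T$ so large that Lemma 3.5 applies with $\varepsilon'$, and that $\mathbb E\|\bar{\mathbf y}(s)\|^4\le10$ for $s\le T$. The latter is possible because this moment tends to $9$, uniformly on $[0,T]$, as $a\to\infty$. Take $M$ from Lemma 3.5.

Fix $t\in(0,T]$ and $d$. By Lemma 3.3, Corollary 3.4 and Lemma 3.5, for large $N$ there is an event of probability at least $1-3\varepsilon'$ on which $Y_0$ and $Y_d$ have the same sign and

$$|Y_0|,\ |Y_d|\ge ae^{-t}/5\ge1.$$

On this event $g(\mathbf x_0(t))g(\mathbf x_d(t))=1$. The covariance in (2.3) is therefore at least $1-6\varepsilon'\ge1-\varepsilon$.

Finally, $\mathbb EY_i^4\le40a^4e^{-4t}$. Applying Cauchy–Schwarz on the complementary event gives

$$\mathbb EY_0Y_d\ge a^2e^{-2t}\Big(\frac{1-3\varepsilon'}{25}-\sqrt{120\varepsilon'}\Big)\ge1,$$

which proves (2.4). ∎
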